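# A 1.345-approximation Algorithm for the k-MST Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-MST problem asks for a cheapest tree on $k$ vertices of an undirected graph with non-negative edge costs. We give a randomized polynomial-time algorithm for general graphs that, with probability at least $1/2$, finds a tree of cost at most $1.345$ times the optimum. Earlier ratios include $17$, due to Blum, Ravi and Vempala, $2$, due to Garg, and $1.94281$ (refined to $1.93135$), due to Gholami et al. We first give a bicriteria algorithm that, for any price $\lambda>0$, outputs a tree on some number $k'$ of vertices of cost at most $1.345L+\lambda(k'-k)$, where $L$ is the optimum. We then show how to reach exactly $k$ vertices with arbitrarily small loss. The main subroutine extends a rounding procedure of Li et al. for Steiner trees to terminals that may be left out. The exponent of the running time is a very large constant.

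## 1 Introduction

An instance of the k-MST problem consists of an undirected graph $G$ on $n$ vertices, non-negative rational edge costs, and an integer $k$. We must find a tree on $k$ vertices of least cost $L$. In the rooted version the tree must contain a given vertex $r$. We treat the rooted version, since trying every root solves the unrooted one.

The main result of this paper is a $1.345$-approximation algorithm. The problem contains the Steiner tree problem, for which a ratio of $1.288$ was obtained only recently [13].

### Previous work

Ravi et al. [14] proved the problem NP-hard and gave an $O(\sqrt k)$-approximation, which Awerbuch et al. [2] improved to $O(\log^2k)$. Blum, Ravi and Vempala [3] obtained the first constant, $17$, from the primal-dual method of Goemans and Williamson [10]. Garg [7] lowered it to $3$, Arora and Karakostas [1] to $2+\varepsilon$, and Garg [8] to $2$. Chudak, Roughgarden and Williamson [6] explained this approach as Lagrangian relaxation. Gholami, Hajiaghayi, Jabbarzade, Mahdavi and Yun [9] recently obtained $1.94281$ and sketched a refinement to $1.93135$.

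For Steiner trees, Li, Zeng, Zhang and Zhang [13] improved the $\ln4+\varepsilon$ ratio of Byrka et al. [5]. They separate distance scales, solve a linear program over small groups of terminals, and process the groups in the order of random clocks. We use this program and these clocks. Their analysis does not apply here, because it needs every terminal offered earlier to be in the tree already.

We borrow several other ideas. Guessing a few vertices of the optimum comes from [1], and shifting between scales from [4, 13]. Folding small prizes into distances is related to the multiscale test of [9]. Two of the three strategies in Section 3.1 are modelled on witness trees [5] and on loss contraction [15].

### Main result

**Theorem 1** *There is a randomized polynomial-time algorithm for the rooted k-MST problem on general graphs that, with probability at least $1/2$, outputs a tree of cost at most $1.345L$.*

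Repetition makes the failure probability exponentially small. The main step is the following bicriteria result.

**Theorem 2** *There is a randomized algorithm that, given a rational $\lambda>0$, runs in expected polynomial time and outputs a tree containing $r$, on some number $k'$ of vertices, of cost at most $1.345L+\lambda(k'-k)$.*

Section 2 presents the bicriteria algorithm and Section 3 analyzes it. Section 4 derives Theorem 1, using the construction behind Theorem 2 as well as its guarantee.

## 2 Algorithm

### 2.1 Overview

We give vertices a prize of $\lambda$ and look for a tree whose prize minus cost is large. The algorithm builds a sequence of instances at growing distance scales, and at each scale it uses prizes in two ways.

Thinly spread prizes pay for part of the paths that pass near them. They shorten distances in the next instance. Dense prizes form *regions*, inside which travel is almost free. A linear program estimates the net worth of each region, and the region becomes one terminal of the next instance with that worth as its prize.

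The last instance is easy to solve. We then descend through the scales, replacing each chosen terminal by a rounded solution of its linear program. Only this rounding loses more than a factor $1+O(\varepsilon)$, and its loss does not compound from scale to scale.

### 2.2 Description

Let $\alpha=1.3445$, let $1/\varepsilon$ be a large integer, and put
$$\zeta=\varepsilon^4,\qquad w=1/\zeta,\qquad \ell=\zeta^{-2w-2},\qquad s_i=\zeta^{-iw}.$$
Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

**Preparation.** The case $L=0$ is trivial. Otherwise compute an estimate between $L$ and $17L$ by [3], and delete the edges that cost more. Round each cost up to a positive multiple of the estimate divided by $Cn$, where $C$ is a large constant depending on $\varepsilon$. This raises the optimum by a factor of at most $1+\varepsilon$. We measure costs in these units, let $L$ denote the new optimum, and subdivide all edges into unit edges. Then $n\le\zeta L$ and $L=O_\varepsilon(n)$.

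Let $h$ be the largest integer with $s_h\le\varepsilon'L$, where the constant $\varepsilon'\le\zeta$ is fixed in Section 4. We take $C$ large enough that $h\ge1$. The algorithm guesses:

- the value $L$;
- for each $0\le i<h$, a *scale* $\delta_i$ among the $w$ numbers $s_i/\zeta,\ s_i/\zeta^2,\dots,s_{i+1}$;
- a set $A_0$ of $O(1/\varepsilon)$ vertices, and a set $A\ni r$ of $O_\varepsilon(1)$ vertices.

Put $R=\delta_{h-1}/\varepsilon\le\varepsilon L$. An original vertex is *eligible* if it lies within distance $\varepsilon L$ of $A_0$.

An *instance* is a complete graph with integer metric costs and non-negative prizes $p$ on some vertices, called *terminals*. The *value* of a subgraph $H$ is $\mathrm{val}(H)=p(H)-c(H)$. The instance $I_0$ is the metric closure of the subdivided graph, with the eligible vertices as terminals of prize $\lambda$. We now describe how $I_{i+1}$ is obtained from $I=I_i$. Write $\delta=\delta_i$ and $z=5000\delta$.

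**Chains.** Regard each edge of $I$ as a path of unit edges. A *bead* is a connected set of unit edges, or a single point, together with an integer *credit*. The credit is non-negative, at most the cost of the bead, and at most $700\delta$. A bead is *small* if it uses parts of at most $\ell$ edges.

A family of beads is *funded* if the total credit of every subfamily is at most the prize of the terminals in its union. The *length* of a family is its total cost minus its total credit.

A *chain* between two vertices is a funded sequence of beads in which consecutive beads meet and the end beads contain the two vertices. Its *price* is its length plus $3500\delta$. It is *short* if it consists of at most $\ell$ small beads. Let $I^*$ be $I$ with an additional edge for every chain, costing the price of that chain.

**Regions.** A *seed* is a connected funded family of at most $\ell$ small beads, each of cost at most $3\delta$. It must have total cost at most $300\delta$, length at most $\delta$, and prize at least its total cost plus $20\delta$.

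Two terminals are in the same *class* if they lie in seeds joined by a sequence of seeds with consecutive distances at most $6\delta$. A terminal in no seed is a class by itself. The *regions* are the parts of a partition of the terminals that refines the classes. Each region has one terminal designated as its *hub*. By Lemma 4 below, two terminals of a region are joined by a chain of price at most $z$, which we call a *link*.

A *group* $J$ of a region $X$ consists of a tree of $I$ on at most $\ell$ vertices, a non-empty set $V_J\subseteq X$ of its vertices, and a link from the hub to a member of $V_J$. Its cost $c_J$ is the cost of the tree plus $z$. We solve
$$\max\sum_Jx_J\bigl(p(V_J)-\alpha c_J\bigr)\quad\text{subject to}\quad\sum_{J:\,v\in V_J}x_J\le1\ \ (v\in X),\qquad x\ge0.\tag{1}$$
If the optimum is zero we take $x=0$.

The instance $I_{i+1}$ has the vertices of $I$ and one new vertex for each region. Only the new vertices are terminals, and their prizes are the optima of (1). Its costs are shortest-path distances along three kinds of edges: the edges of $I$, the short chains at their prices, and an edge of cost $z$ from each new vertex to each terminal of its region.

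We call $\mathcal H=(I_0,\dots,I_h)$ a *hierarchy*. It is *complete* if every region is a whole class. Its *top tree* $T_h$ is a minimum spanning tree on $A$ in $I_h$, with an edge from each terminal to its nearest vertex of $A$ whenever its prize exceeds that distance. Put $\mathrm{val}(\mathcal H)=\mathrm{val}(T_h)$.

**Rounding a region.** Put $\bar p=\min(p,\alpha z)$. The *excess* of $X$ is $p(X)-\bar p(X)$. Let $\beta=1/4000$, and choose $t_{\max}$ with $\ell\alpha e^{-t_{\max}}\le\beta$. Give each group a Poisson clock of rate $x_J$ on $[0,t_{\max}]$. Initially no terminal is *covered*.

When $J$ rings, we buy a subforest of $J$ each of whose components contains the hub end of the link or a covered member of $V_J$. We choose it to maximize its *profit*, which is the $\bar p$-prize of the uncovered members of $V_J$ that it reaches, minus its cost. Those members become covered. At the end, every uncovered terminal with $p>\alpha z$ is linked to the hub.

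The *score* of this sample is the total profit plus the excess. We draw samples until the score is at least the optimum of (1), and call the last sample the *solution* of $X$.

**Descending.** Let $H\ni r$ be a connected subgraph of $I_{i+1}$. Expand its edges into their paths. Replace region vertices by hubs, and the edges at those vertices by links. Then add the solution of every region whose vertex belongs to $H$. This gives a connected subgraph $\Lambda(H)$ of $I^*$.

To *realize* a connected subgraph of $I^*$, start with the graph $F$ formed by its vertices and its ordinary edges. Take its chains in turn. While the ends of the current chain lie in different components, perform the following *round*:

1. Find the last bead that meets the component of the first end.
2. Find the first bead, from there on, that meets another component.
3. Add these two beads and a minimal subsequence of the beads between them that connects them.

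Finally, discard partly used edges.

```
1  Build a complete hierarchy I_0, ..., I_h for the price λ.
2  Compute the top tree T_h.
3  For i = h-1 down to 0:
4      Draw a solution for every region of I_i.
5      Let T_i be the realization of Λ(T_{i+1}).
6  Output T(H) = T_0, expanded into G.
```
Figure 1: The bicriteria algorithm, for one choice of the guesses.

## 3 Analysis

### 3.1 Upper bound for one group

Let $T$ be a rooted tree with edge costs and with prizes on some non-root vertices, its terminals. A *state* declares each terminal covered or *available*. A *purchase* is a subforest each of whose components contains the root or a covered terminal. Its profit is the available prize that it reaches, minus its cost. For a set $Z$ of terminals, let $\Pi(Z)$ be the best profit in the worst state in which all of $Z$ is available.

Suppose that finitely many independent Poisson clocks each hit a fixed set of terminals, and that every terminal is hit at total rate $1$. Let $Z_t$ be the set of terminals not hit by time $t$, and call these *red*. Each terminal is red with probability $u=e^{-t}$. By Harris's inequality [11], any two increasing functions of $Z_t$ are non-negatively correlated.

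**Theorem 3** $\displaystyle\int_0^\infty \mathbb E\,\Pi(Z_t)\,dt\ \ge\ p(T)-1.344\,c(T).$

Define the *loss* of a purchase as $p(Z_t)$ minus its profit. Since $\int\mathbb E\,p(Z_t)\,dt=p(T)$, we must bound the integral of the expected worst-case loss by $1.344c(T)$. We use three strategies, for small, middle and large $u$. Put
$$u_1=0.171,\quad u_2=0.415,\quad \mu=\int_{u_1}^{u_2}(1-u)^2du,\quad\kappa=\int_{u_1}^{u_2}u(1-u)\,du,$$
and let $\omega=\mu/u_1\in(0,1)$ and $\sigma=(1-\omega)/2$.

After adding edges of cost zero, we may build $T$ from *blocks*. A block is a single terminal, a block with an edge added above its top, or the join of two blocks at their tops. We may assume that every block has *surplus* $S=p-c\ge0$, since deleting a block that does not only increases $p(T)-1.344c(T)$.

Fix a red set and a state in which it is available. For each block we define three losses. The loss $Q^+$ applies when the top is connected for free, and $Q^0$ when there is no outside help. The loss $Q^-$ applies when the top must be joined to a covered terminal of the block.

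For a single terminal, $(Q^+,Q^0,Q^-)$ is $(0,p,\infty)$ if it is red, $(-p,0,\infty)$ if it is available but not red, and $(0,0,0)$ if it is covered. An edge of cost $e$ changes the triple to $(\min(Q^++e,Q^0),\,Q^0,\,Q^-+e)$. For the join of $a$ and $b$,
$$Q^+=Q_a^++Q_b^+,\quad Q^-=\min(Q_a^-+Q_b^+,\ Q_a^++Q_b^-),\quad Q^0=\min(Q_a^0+Q_b^0,\ Q^-).$$
Then $Q^+\le Q^0\le Q^-$, and $Q^+(T)$ is the loss of a purchase. Put $W(\gamma)=\min(Q^++\gamma,\,Q^0)$. This is the loss when the top may be connected at price $\gamma$. Adding an edge replaces $W(\gamma)$ by $W(\gamma+e)$.

We also define three numbers $\eta,g,\Theta$ that do not depend on the state. They are zero for a single terminal. An edge changes them to
$$\eta'=\eta+e,\qquad g'=\max(g,\eta+e),\qquad\Theta'=\max(\Theta-\omega e,\ g').$$
For a join with $\eta_a\le\eta_b$, put $d=\min(S_a,\eta_b-\eta_a)$, $\eta=\eta_b-d$ and $g=\max(g_a,g_b)$. Call the join *crossed* if $g_a>g_b$. Put $\Theta=\Theta_a+\Theta_b$ if it is crossed, and $\Theta=\Theta_a+\Theta_b+\omega d$ otherwise. The *elder* of the join is $b$ if it is crossed, and $a$ otherwise.

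Induction gives $\eta\le g\le\Theta$ and $g-\eta\le S$. In a crossed join $S_a\ge g_a-\eta_a>\eta_b-\eta_a$, so $\eta=\eta_a$.

**Lemma 1** *We have $Q^0\le Q^++S$, with equality if the block has no covered terminal. If it has one, then $Q^-\le Q^0+\eta$ and $Q^-\le Q^++g$.*

**Proof.** The first claim is immediate by induction. For the second, an edge changes $Q^--Q^+$ to $\max(Q^--Q^+,\,Q^--Q^0+e)$, and a join takes the smaller of the two values of $Q^--Q^+$. It remains to bound $Q^--Q_a^0-Q_b^0$ at a join. This is at most $\eta_a$ if $a$ has a covered terminal, and at most $\eta_b-S_a$ otherwise. ∎

The first strategy charges each red terminal a fixed share. Let $D(\gamma)$ be the least value of $y(\text{block})-c(\text{block})$ over shares $y\ge0$ such that $W(\gamma)\le y(\text{red set})$ for every red set and state.

**Lemma 2** *For $0\le\gamma\le S$ we have $D(\gamma)\le\max(\gamma,\varphi(\gamma))$, where $\varphi(\gamma)=\Theta+\sigma(\gamma-\eta)$. Also $D(S)\le S$.*

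**Proof.** The shares $y=p$ give the last claim. A single terminal has $D(\gamma)\le\gamma$. An edge replaces $D(\gamma)$ by $D(\gamma+e)-e$, which preserves the bound because $2\sigma-1=-\omega$.

Consider a join with $\eta_a\le\eta_b$. Put $\gamma_a^0=\min(\gamma,\eta_b,S_a)$ and $\gamma_b^0=\min(\gamma,\eta_a,S_b)$. We claim that
$$W(\gamma)\le W_a(\gamma_a)+W_b(\gamma_b)$$
whenever $\gamma_a\in[\gamma_a^0,S_a]$, $\gamma_b\in[\gamma_b^0,S_b]$ and $\gamma_a+\gamma_b\ge\gamma$. This is clear if both minima on the right are attained by their first terms, or both by their second terms.

Otherwise, say $W_a(\gamma_a)=Q_a^0$ and $W_b(\gamma_b)=Q_b^++\gamma_b<Q_b^0$; the other case is symmetric. Then $\gamma_b<S_b$, so $\gamma_b\ge\min(\gamma,\eta_a)$. If $\gamma_b\ge\gamma$, or if $a$ has no covered terminal, the right side is at least $Q^++\gamma$. In the remaining case it is at least $Q_a^0+\eta_a+Q_b^+\ge Q^-$. This proves the claim.

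For $j\in\{a,b\}$, let $t_j$ be the smaller of $S_j$ and the fixed point of $\varphi_j$. Then $D_j\le\varphi_j$ on $[0,t_j]$, and $D_j(\gamma')\le\gamma'$ on $[t_j,S_j]$. Put $t'_j=\max(t_j,\gamma_j^0)$. If $\gamma\ge t_a'+t_b'$, choose prices $\gamma_j\ge t_j'$ with sum $\gamma$. Then $D(\gamma)\le\gamma$.

Otherwise choose $\gamma_j\in[\gamma_j^0,t_j']$ with sum $\max(\gamma,\gamma_a^0+\gamma_b^0)\le\gamma+\eta_a$. Since $\gamma_b^0\le\eta_b\le\Theta_b$, we have $D_b(\gamma_b)\le\varphi_b(\gamma_b)$. Also
$$D_a(\gamma_a)\le\varphi_a(\gamma_a)+(1-\sigma)(\gamma_a^0-\eta_a)^+\le\varphi_a(\gamma_a)+(1-\sigma)d.$$
The sum is at most $\Theta_a+\Theta_b+\sigma(\gamma-\eta)+\omega d$. In a crossed join $\gamma_a^0\le\eta_b\le\Theta_a$, so $D_a(\gamma_a)\le\varphi_a(\gamma_a)$ and the term $\omega d$ is not needed. ∎

The second strategy gains from positive correlation. A *stack* assigns a terminal to each real $y\ge0$ in a piecewise constant way. Let $m_y$ be the indicator that this terminal is red, and put $M(\gamma)=\int_0^\gamma m_y\,dy$.

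**Lemma 3** *Every block has a stack and a function $Y$ of the red set such that $W(\gamma)\le Y+M(\gamma)$ for all $\gamma\ge0$ and all states, and*
$$\mathbb EY\le uc+u(1-u)\sum_{\text{joins}}\bigl((1-u)\eta_{\rm elder}+u\,g_{\rm elder}\bigr).$$

**Proof.** Since $W$ is constant beyond $S$, the stack may be changed freely beyond $S$. For a single terminal take $Y=0$. For an edge, add $M(e)$ to $Y$ and shift the stack by $e$.

At a join, now let $a$ denote the elder and $b$ the other block. The new stack consists of the first $S_a$ units of the stack of $a$, followed by the stack of $b$. Thus $W_a(\gamma)\le Y_a+M(\gamma)$ for all $\gamma$. Let $\pi$ be the maximum of $\int(1-m_y)\,dy$ over the intervals of length $\eta_a$ in $[0,g_a]$. Put $Y=Y_a+Y_b+M_b(\pi)$.

Suppose $a$ has no covered terminal. By Lemma 1, $W(\gamma)\le W_a(\min(\gamma,S_a))+W_b((\gamma-S_a)^+)$, which suffices.

Suppose $a$ has a covered terminal, and put $W_a^-(\gamma)=\min(Q_a^++\gamma,\,Q_a^-)$. We claim that $W_a^-(\gamma)\le Y_a+M(\gamma)+\pi$. By Lemma 1 we may assume $\gamma\le g_a$. With $\gamma'=(\gamma-\eta_a)^+$, the same lemma gives
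$$W_a^-(\gamma)\le W_a(\gamma')+\gamma-\gamma'\le Y_a+M(\gamma)+\int_{\gamma'}^\gamma(1-m_y)\,dy,$$
which proves the claim. Hence
$$W(\gamma)\le\min\bigl(W_a(\gamma)+Q_b^0,\ W_a^-(\gamma)+Q_b^+\bigr)\le Y_a+M(\gamma)+W_b(\pi)\le Y+M(\gamma).$$

The function $\pi$ is decreasing in the red set, so Harris's inequality gives $\mathbb EM_b(\pi)\le u\,\mathbb E\pi$. If $\eta_a=0$, then $\pi=0$. Otherwise, for $0\le y<\eta_a$, let $\nu(y)$ count the points $y,\,y+\eta_a,\,y+2\eta_a,\dots$ in $[0,g_a]$. An interval of length $\eta_a$ contains one of these points, and all of them are red with probability at least $u^{\nu(y)}$. Since $1-u^\nu\le(1-u)(1+u(\nu-1))$ and $\int\nu=g_a$,
$$\mathbb E\pi\le(1-u)\bigl((1-u)\eta_a+ug_a\bigr).\qquad∎$$

**Proof of Theorem 3.** Call a block *pure* if it is a single terminal, or if its last operation is an edge and it has $\Theta=g$. Let $P$ be the set of edges outside the maximal pure blocks. Every block satisfies $\sum_{\text{joins}}g_{\rm elder}\le c-g$, by induction. We bound the expected loss minus $uc(T)$ as follows.

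- For $u\le u_1$, Lemma 2 with $\gamma=0$ gives $u\,\Theta(T)$.
- For $u_1\le u\le u_2$, we use Lemma 3 on $T$ with $\gamma=0$.
- For $u\ge u_2$, we buy $P$ and use Lemma 3 on each maximal pure block. This gives $(1-u)c(P)+u(1-u)\sum(c-g)$, summed over these blocks.

We integrate with $dt=du/u$. The term $uc(T)$ contributes $c(T)$. The first two ranges contribute at most $\Phi(T)$, where
$$\Phi=u_1\Theta+\mu\eta+\kappa g+\sum_{\text{joins}}(\mu\,\eta_{\rm elder}+\kappa\,g_{\rm elder}).$$
Because $u_1\omega=\mu$, the function $\Phi$ is additive at both kinds of join, and an edge of $P$ of cost $e$ raises it by at most $\kappa e$. A pure block has $\Phi\le(u_1+\mu+\kappa)g+(\mu+\kappa)(c-g)$.

Now add the third range. The coefficients of $g$, of $c-g$ and of $c(P)$ are, respectively,
$$u_1+\mu+\kappa<0.3436,\qquad\frac{(1-u_1)^2}2<0.3437,\qquad\kappa+\ln\frac1{u_2}-1+u_2<0.3439.$$
These quantities add up to $c(T)$, so the theorem follows. ∎

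### 3.2 Upper bound for the output

**Lemma 4** *Two terminals of the same class are joined by a chain of price at most $z$.*

**Proof.** Take a shortest sequence of seeds $B_1,\dots,B_m$ joining them. Non-consecutive seeds are disjoint. For each odd $j\le m-2$, form one bead from three parts:

- the seed $B_j$;
- shortest paths from $B_{j+1}$ to $B_j$ and to $B_{j+2}$;
- a minimal sequence of beads of $B_{j+1}$ that completes the connection from $B_j$ to $B_{j+2}$.

The inner beads of that sequence avoid $B_j$ and $B_{j+2}$. The two paths, the two end beads and the uncredited cost of the inner beads total at most $19\delta$. So the new bead costs at most the prize of $B_j$ and its inner beads, and at most $612\delta$. Give it a credit equal to its cost. The prizes used for different $j$ are disjoint. The last one or two seeds form a bead of cost at most $606\delta$ with no credit. ∎

Write $N_X=\sum_Jx_J$. If $x\ne0$, some constraint of (1) is tight, so $N_X\ge1$.

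**Lemma 5** *The score of a sample is at most its value. Its mean is at least the optimum of (1) plus $\beta zN_X$, and its variance is $O_\varepsilon(z^2N_X)$.*

**Proof.** Every terminal with $p>\alpha z$ is connected, either by a ring or by a link of price at most $z$. In both cases it contributes its excess. This gives the first claim.

Add dummy clocks so that every terminal is hit at rate $1$. A terminal that has not been hit is uncovered, so a ring of $J$ at time $t$ has profit at least $\Pi(Z_t)$. We also have $\Pi(Z_t)\le\bar p(Z_t)$, so the times after $t_{\max}$ account for at most $\beta z$ in Theorem 3. Thus the expected profit of $J$ is at least
$$x_J\bigl(\bar p(V_J)-1.344c_J-\beta z\bigr)\ge x_J\bigl(\bar p(V_J)-\alpha c_J+\beta z\bigr).$$
Summing over $J$ and adding the excess gives the second claim.

Each purchase has non-negative profit, so both its profit and its cost are at most $\ell\alpha z$. An added ring affects a later ring only through a time-ordered sequence of rings sharing terminals. The number of affected terminals is dominated by a branching process in which each individual has $\ell$ children at rate $1$, run for time $t_{\max}$. Its second moment is $O_\varepsilon(1)$.

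The Poincaré inequality for Poisson processes [12, Chapter 18] bounds the variance by the integral, over added rings, of the expected squared change. This proves the last claim. ∎

By Cantelli's inequality, a sample is accepted with probability bounded below in terms of $\varepsilon$. If $x\neq0$, it is rejected with probability $O_\varepsilon(1/N_X)$.

**Lemma 6** *For every $i$, $\mathrm{val}(T_i)\ge\mathrm{val}(\mathcal H)$.*

**Proof.** Regions have disjoint terminals, so $\mathrm{val}(\Lambda(H))\ge\mathrm{val}(H)$.

Now realize a graph with $m$ chains. The graph $F$ has at most $m+1$ components, so there are at most $m$ rounds. In each round, all beads but two avoid everything built earlier. These beads form a funded family that avoids $F$, so their credits are paid by new prizes. The other beads lose at most $1400\delta m$ in credits, which the chain prices cover. ∎

### 3.3 Lower bound on the value

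**Theorem 4** *Let $\lambda_1>0$. For a suitable choice of the guesses, every complete hierarchy with price $\lambda\in[\lambda_1,1000\lambda_1/\varepsilon]$ satisfies*
$$\mathrm{val}(\mathcal H)\ge\lambda k-(\alpha+O(\varepsilon))L.$$
*Moreover, $A_0$ lies within distance $R$ of $A$, and $A$ has a spanning tree in $I_0$ with edges of cost at most $R$.*

We use the standard fact that a tree with at least $s$ edges splits into edge-disjoint subtrees, each with at least $s$ and fewer than $3s$ edges. To *split at size $s$* means to do this, leaving a smaller tree whole.

**Proof.** Choose $A_0$ on an optimal tree so that all $k$ of its vertices are eligible. Write $\lambda=\rho\lambda'$, where $1\le\rho\le1+\varepsilon$ and $\lambda'$ belongs to a fixed geometric grid of $O(\varepsilon^{-2})$ prices. We follow the optimal tree through the levels by a process that depends only on $\lambda'$ and the scales.

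*Models.* A *model* is a tree of unit edges with maximum degree three and with prizes $q$ on some leaves. It has a set of *anchors*, which includes all nodes of degree other than two. It *embeds* in an instance if its anchors map to vertices so that:

1. each path between consecutive anchors is at least as long as the distance between their images;
2. prize leaves map to terminals, and $\rho$ times the total prize mapped to a terminal is at most its prize.

We extend the map along the paths without increasing distances. When we use the image of a subtree as a bead, we lower its credit to its cost if necessary.

Let $M_0$ be the optimal tree, with $O(k)$ edges added so that degrees are at most three and each original vertex has a leaf of prize $\lambda'$. All nodes are anchors. Then $M_0$ embeds in $I_0$.

For each candidate value of $\delta_{h-1}$, split $M_0$ into subtrees of length at most $R$ and at least about $R/3$. Take $r$, the nodes shared by two subtrees, and the branch nodes of the tree spanning all of these. This gives $O(L/R)$ nodes, and their images form our guess $A$ for that candidate. In stages $i<h-1$, the *marks* are these nodes for all candidates together. In the last stage they are the nodes for the chosen candidate. Marks remain anchors and keep their images. If stage $i$ has $a_i$ marks, then $\sum_i\delta_ia_i=O(\varepsilon L)$.

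We construct models $M_i$ embedded in $I_i$, with anchors at least $\delta_{i-1}$ apart when $i\ge1$. Let $M_i$ have length $c_i$, total prize $q_i$, $j_i$ anchors and $t_i$ prize leaves. Define
$$f_i(s)=\max_F\ \bigl(q(F)-\alpha c(F)-s\cdot\mathrm{comp}(F)\bigr),$$
where $F$ ranges over edge sets of $M_i$ and $\mathrm{comp}$ counts components.

*Pieces.* Fix a stage, write $\delta=\delta_i$, and put $\Delta_i=f_i(\zeta\delta)-f_i(\delta)$. Let $F^*$ attain $f_i(\delta)$. It has at most $2\Delta_i/\delta$ components.

Split each component of $F^*$ at size $100\delta$ into *sections*, and split each section at size $\delta$ into *pieces*. Also split each component of the complement of $F^*$ at size $\delta$ into pieces. Give a piece $P$ the credit $\min(c(P),\lfloor q(P)/\alpha\rfloor)$. Call its cost minus its credit its *residue*, and let $U_i$ be the total credit. By the spacing of the anchors, the images of pieces are small beads.

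Let $E$ be the sum of $(\alpha c-q)^+$ over the pieces inside $F^*$, plus the sum of $(q-\alpha c)^+$ over the pieces outside. Call a piece *positive* if $q>\alpha c$. The positive pieces together have $q-\alpha c$ equal to $q(F^*)-\alpha c(F^*)+E$. Using them as a candidate for $f_i(\zeta\delta)$ gives
$$E\le\Delta_i+\zeta\delta\cdot(\text{number of positive pieces}).$$
At most $U_i/\delta$ positive pieces have length at least $\delta$. A shorter one is a component of $F^*$ or is the whole model, since otherwise we could add it to $F^*$. Hence
$$E+t_i=O(K_i),\qquad\text{where } K_i=\Delta_i+\zeta U_i+\delta+t_i.$$

*Clusters.* Call a section *good* if its length is at least $100\delta$ and its total residue is at most $\delta$. Its prize is then at least $\alpha(c-\delta)\ge c+20\delta$, so its image is a seed. A piece of prize at least $23\delta$ also maps to a seed. Call the good sections, and the pieces of $F^*$ with such a prize, *rich*.

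The total residue inside $F^*$ is at most $E+t_i$. So the sections that are not good contain $O(K_i/\delta)$ pieces in all, and the prize of $F^*$ outside the rich parts is $O(K_i)$.

A *cluster* is a component of the union of the pieces of $F^*$ that meet a rich part. A cluster is either a component of $F^*$ or contains a piece of a section that is not good. So there are $O(K_i/\delta)$ clusters. The rich parts of a cluster are connected by steps of length at most $6\delta$, so their terminals lie in one region.

The image of a cluster with $m$ anchors contains a tree on those terminals with at most $2m+1$ edges. This tree splits into at most $2+6m/\ell$ groups. Give the cluster the prize
$$q(\text{its rich parts})-\alpha c(\text{cluster})-\alpha z(2+6m/\ell),$$
and discard it if this is not positive. Assign each terminal to one group containing it. This gives a feasible solution of (1), so the prize of each region is at least $\rho$ times the total prize of its clusters.

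*The next model.* Choose one prize leaf from a rich part of each remaining cluster. Take the subtree spanning these leaves and the marks. Its new anchors are those nodes, its branch nodes, and every $\lfloor\ell/10\rfloor$-th old anchor along the paths between them. Change this subtree as follows.

- For each piece without a new anchor, replace its part of the subtree, which is a path, by a path as long as its residue.
- Lengthen each path between consecutive new anchors by $3500\delta$.
- Remove the old prizes. Attach to each chosen leaf a path of length $z$, ending in a new anchor that carries the prize of the cluster and maps to the vertex of its region.

This is $M_{i+1}$. Along a path between consecutive new anchors, the pieces map to a short chain. Here we use only the part on the path, without credit, of a piece containing a new anchor, and we merge consecutive pieces that contain no old anchor. Thus $M_{i+1}$ embeds in $I_{i+1}$.

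Put $K_i'=K_i+\delta_ia_i+\delta_ij_i/\ell$. The construction gives
$$\delta_ij_{i+1}=O(K_i'),\qquad c_{i+1}\le c_i-U_i+O(K_i'),\tag{2}$$
$$q_{i+1}-\alpha c_{i+1}\ge q_i-\alpha c_i-O(K_i').\tag{3}$$
For (3), note that $q_{i+1}\ge q(F^*)-\alpha c(F^*)-O(K_i')$. Also, $\alpha$ times the total residue is at most $E+\alpha t_i$ plus the value of $\alpha c-q$ on the complement of $F^*$.

We also have $f_{i+1}(s)\le f_i(s)$ for all $s\ge0$. To see this, take a forest attaining $f_{i+1}(s)$. We may assume that each component is a single prize edge or has only prize leaves. Replace its prizes by their clusters, and its paths by the corresponding old paths together with their pieces without new anchors. A cluster has $q-\alpha c$ at least its new prize, and a piece has $q-\alpha c$ at least $-\alpha$ times its residue. The number of components does not grow, so the inequality follows.

*Choosing the scales.* By (2), $\sum U_i=O(L+\sum K_i')$. The quantity $t_i+\delta_ij_i/\ell$ is $O(\zeta K'_{i-1})$ for $i\ge1$, and $O(\zeta L)$ for $i=0$. Therefore
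$$\sum_iK_i'=O\Bigl(\sum_i\Delta_i+\varepsilon L\Bigr).\tag{4}$$
Choose the scales independently and uniformly. The model $M_i$ does not depend on $\delta_i$, so the conditional mean of $\Delta_i$ is $\zeta(f_i(s_i)-f_i(s_{i+1}))$. By $f_{i+1}\le f_i$ and (3),
$$\sum_i\bigl(f_i(s_i)-f_i(s_{i+1})\bigr)\le q_0-(q_{h-1}-\alpha c_{h-1}-s_h)=O\Bigl(L+\sum_iK_i'\Bigr).$$
With (4), this gives $\mathbb E\sum\Delta_i=O(\zeta L)$. So one choice of the scales has $\sum\Delta_i=O(\varepsilon^2L)$ for every grid price at once. For this choice $\sum K_i'=O(\varepsilon L)$. Since $t_i\le k\le\zeta L$, we also get $t_hR=O(K_{h-1}/\varepsilon)=O(\varepsilon L)$.

The subtree of $M_h$ spanning the marks splits into edge-disjoint paths between marks. So the minimum spanning tree on $A$ in $I_h$ costs at most $c_h$. Each prize leaf maps to a terminal within $O(R)$ of $A$, as we see by following the attached paths down to a vertex of the optimal tree. Hence, by (3),
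$$\mathrm{val}(\mathcal H)\ge\rho q_h-c_h-O(t_hR)\ge\lambda k-(\alpha+O(\varepsilon))L.$$
The last assertions of the theorem hold by the choice of $A$. ∎

### 3.4 Turning the proof into an algorithm

There are $h=O_\varepsilon(\log n)$ levels, so there are polynomially many guesses. Each level adds at most $n$ vertices, and all costs are polynomially bounded integers. We can therefore enumerate all short chains, seeds and groups in polynomial time. Each region needs $O_\varepsilon(1)$ samples in expectation.

Run Figure 1 for every guess, and keep the tree that minimizes cost minus $\lambda$ times its number of original vertices. Lemma 6 and Theorem 4, with $\varepsilon$ small enough, prove Theorem 2.

## 4 Completion

The size of the tree may jump past $k$ as the price rises. We deal with this by changing the hierarchy gradually and then passing from one output to the next through graphs of high value. The *size* of a graph is its number of eligible vertices.

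**Lemma 7** *We can compute a polynomially long sequence of hierarchies, with prices rising from $\lambda_1$ to $\lambda_2=1000\lambda_1/\varepsilon$, for any $0<\lambda_1\le L$. From one hierarchy to the next:*

- *the price rises by at most $\varepsilon L/n$;*
- *at most one pair of terminals merges on each level;*
- *no distance increases and no prize decreases, and a merged terminal has at least the sum of the two prizes.*

*With the guesses of Theorem 4, each hierarchy has value at least $\lambda k-L'$, where $\lambda$ is its price and $L'=(\alpha+O(\varepsilon))L$.*

**Proof.** Start with a complete hierarchy. Raise the price by one step, keeping the regions. Then repeatedly merge two regions of one class, on the lowest level where this is possible, until the hierarchy is complete again. When two terminals merge, merge their regions too, and continue upwards. A merged region keeps one of its two hubs. Repeat until the price is $\lambda_2$.

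Suppose $I_i$ improves in the stated sense. Map each old edge onto the corresponding new edge without increasing distances. Short chains, seeds and groups map to objects that are at least as good. So classes only grow, regions still refine them, and distances in $I_{i+1}$ do not increase.

The old solutions of (1) remain feasible, except that a merged terminal may be covered more than once. Removing it from some groups, until it is covered exactly once, retains at least the old objective value. So prizes in $I_{i+1}$ do not decrease.

By induction the value of the hierarchy never decreases. The last claim follows from Theorem 4, applied to the latest complete hierarchy. ∎

Fix consecutive hierarchies $\mathcal H^-$ and $\mathcal H^+$, with independent samples. We identify merged vertices, allow the edges and chains of both hierarchies, and use the prizes of $\mathcal H^+$.

A *route* is a sequence of connected graphs containing $r$ in which, of any two consecutive graphs, one contains the other. Its *value* is the minimum of $p(H)-c(H')$ over consecutive pairs $H\subseteq H'$.

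Let $H\subseteq I_i^*$ have $m$ chains and ordinary part $F$. We now call any connected union of $F$ and beads of these chains a *realization* of $H$, provided that all but $2m+2$ of its beads are *clean*. This means that they form a funded family containing no terminal of $F$.

Realizations computed in either hierarchy qualify. Indeed, a terminal lies in at most two clean beads, so a merger spoils at most two of them.

**Lemma 8** *If $H\subseteq H'\subseteq I_i^*$, then any realizations of $H$ and $H'$ are joined by a polynomially long route of value at least $p(H)-c(H')-O(\delta_i)$.*

**Proof.** Let $F\subseteq F'$ be the ordinary parts, and let $H'$ have $m$ chains. Call the beads of the first realization *old*. Order the beads of the second realization and the components of $F'$ so that every prefix is connected and contains $r$.

Starting from the first realization, add these objects one at a time. After each addition, delete old beads one at a time for as long as the graph stays connected. The process ends at the second realization.

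When a run of deletions stops, at most $m+1$ old beads meet the prefix. To see this, form the intersection graph of the prefix, the components of $F$, and the remaining old beads. Take a breadth-first tree from the prefix. Every old bead is a cut node, so below each one adjacent to the prefix lies a different component of $F$.

At any step, count the prize of $F$, the credits of the clean beads in the prefix before its latest addition, and the credits of the clean old beads that avoid that prefix. These use disjoint prizes. At most $5m+O(1)$ beads that are present go uncounted, including one being added or deleted. Each has credit at most $700\delta_i$, so the chain prices cover all but $O(\delta_i)$ of the loss. Discarding partly used edges preserves nesting, connectivity and prizes. ∎

Let $\Lambda^-$ and $\Lambda^+$ denote descent with the old and with the new solutions. An old edge is always expanded as in $\mathcal H^-$. If two regions have merged, we add a link between their hubs whenever either hub is present, and remove it at the end of the route. This costs at most $z$ on each level.

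**Lemma 9** *Fix a connected subgraph $H\ni r$ of $I_{i+1}^-$, and let $t\ge1$. With probability $1-O_\varepsilon(t^{-1/2})$ over the samples on level $i$, we can compute a polynomially long route in $I_i^*$ from $\Lambda^-(H)$ to $\Lambda^+(H)$. Its value is at least the old value of $H$ minus $O_\varepsilon(tz)$.*

**Proof.** Only the solutions of the regions in $H$ change. If $H$ contains just one of two merging regions, first add the solution of the other, one purchase at a time. Each purchase has non-negative profit and cost $O_\varepsilon(z)$.

Let $P$ be the total old prize of the regions involved. Let $N^-$ and $N^+$ be their total masses $\sum N_X$ in the two hierarchies, and put $N=N^-+N^+$. We may assume $N\ge1$. We pass from the old solutions to the *first* samples drawn for them, then to the new first samples, and then to the new solutions. Consecutive graphs in this passage are joined through their union.

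*Between first samples.* Give every ring an independent uniform label in $[0,1]$. For $\theta\in[0,1]$, run the rounding with the old rings of label above $\theta$ and the new rings of label at most $\theta$. Each ring uses the prizes of its own hierarchy. A merged terminal and its two predecessors are treated as three separate items, which overstates the profit by $O(z)$ at most.

The final links follow the new prizes. Those that are newly needed at $\theta=0$ can be added one at a time, each with positive profit.

Every item is hit at rate at most $1$, and the new excess is at least the old. So the proof of Lemma 5 applies. With $N_\theta=(1-\theta)N^-+\theta N^+$, the score has mean at least $P+\beta zN_\theta$ and variance $O_\varepsilon(z^2N_\theta)$.

Let $m=\lceil\sqrt N\rceil$. Use the points $\theta=j^2/(2m^2)$, for $0\le j\le m$, and their mirror images about $1/2$. At the $j$-th point from either end, $N_\theta\ge j^2/8$. The step from there towards $1/2$ exchanges rings of total rate at most $j+1$. By the branching bound in Lemma 5, the cost of the purchases that change has second moment $O_\varepsilon((j+1)^2z^2)$.

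By Chebyshev's inequality, this cost or the shortfall of the score below its mean exceeds $(\beta N_\theta+t)z/2$ with probability $O_\varepsilon(1/(j^2+t))$. These probabilities sum to $O_\varepsilon(t^{-1/2})$.

*Between solutions and first samples.* Switch the regions whose first sample was rejected, one at a time. The total score is always at least that of the first samples, which is controlled by the bound just proved at $\theta=0$ or $\theta=1$.

The switch for $X$ costs $O_\varepsilon(z)$ times the sum of $N_X$ and the numbers of rings in its two samples. Here we use that a terminal with $p>\alpha z$ has a tight constraint in (1), so there are at most $\ell N_X$ final links. Rejection has probability $O_\varepsilon(1/N_X)$, and acceptance has probability bounded below. So the cost of the switch, taken as zero when there is none, has second moment $O_\varepsilon(z^2N_X)$.

Thus some old switch costs more than $(\beta N^-+t)z/2$ with probability $O_\varepsilon(1/t)$. The same holds for the new switches, with $N^+$. ∎

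**Lemma 10** *For a sufficiently small constant $\varepsilon'$, with probability at least $7/8$ there is a route from $T(\mathcal H^-)$ to $T(\mathcal H^+)$ of value at least $\mathrm{val}(\mathcal H^-)-O(\varepsilon L)$. Its length has polynomially many bits, and each of its steps can be computed from its index in polynomial time.*

**Proof.** On level $h$, turn the old spanning tree on $A$ into the new one by exchanges that do not increase its cost. Then update the edges to the terminals one at a time. Every edge involved costs $O(\varepsilon L)$, because eligible vertices are close to $A$. This gives a route from $T_h^-$ to $T_h^+$ of the required value.

Suppose we have a route on level $i+1$. Begin the route in $I_i^*$ with Lemma 9, applied to $T_{i+1}^-$. This graph is independent of the samples on level $i$, and Lemma 6 bounds its value.

Next, replace each step $H\subseteq H'$ of the given route by a route between $\Lambda^+(H)$ and $\Lambda^+(H')$. To do so, add the expansions of the new edges, and then the new solutions one purchase at a time. For a step in the opposite direction, reverse this order. The loss in value is $O_\varepsilon(\delta_i)$. Finally, apply Lemma 8 to every step to get a route in $I_i$.

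In Lemma 9 take $t=C'\cdot4^{h-i}$, where $C'$ is a large constant depending on $\varepsilon$. The failure probabilities sum to at most $1/8$. Since $\delta_{i+1}\ge\delta_i/\zeta$, the losses sum to $O_\varepsilon(\delta_{h-1})=O_\varepsilon(\varepsilon'L)$. The hidden constant does not depend on $\varepsilon'$, so this is at most $\varepsilon L$ for small $\varepsilon'$.

By repeating graphs, we may assume that every step on one level is replaced by the same polynomial number of steps on the next. A step can then be computed from its index and one step of the level above. ∎

**Proof of Theorem 1.** Call a price $\lambda$ *ample* if some tree of size $k+t$ has $\lambda t\ge\varepsilon L$ and cost at most $2L+\lambda t$. Let $\lambda_0$ be the smaller of $2L$ and the infimum of the ample prices. Then $\lambda_0\ge\varepsilon L/n$, so we can guess $\lambda_1\in[\lambda_0/4,\lambda_0/2]$.

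Build the sequence of Lemma 7, where we may assume $L'\le2L$. For each hierarchy, consider the probability that its output has size at least $k$. There are three cases.

1. *The probability is at least $1/2$ for the first hierarchy.* An output of size $k+t$ costs at most $L'+\lambda_1t$. Since $\lambda_1$ is not ample, this is at most $L'+\varepsilon L$.

2. *The probability is below $1/2$ for the last hierarchy.* An output $T$ of size $k-m$ costs at most $L'-\lambda_2m$. So $\lambda_2m\le2L$, which forces $\lambda_0<2L$. Some price $\lambda\le2\lambda_0$ is therefore ample.

   Its tree has size $k+t$ with $t\ge m$, and costs at most $3\lambda t/\varepsilon$. It has at least $t$ eligible vertices outside $T$. An Euler tour of it contains a path through $m$ of them of cost at most $12\lambda_0m/\varepsilon$. This path lies within $2\varepsilon L$ of $A\subseteq T$.

   Contract $T$ and apply the $17$-approximation of [3]. This supplies the missing vertices at cost at most $\lambda_2m+34\varepsilon L$. The total is $L'+O(\varepsilon L)$.

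3. *Otherwise, the probability passes from below $1/2$ to at least $1/2$ between consecutive hierarchies $\mathcal H^-$ and $\mathcal H^+$.* With probability at least $1/4-1/8$, their outputs lie on opposite sides of $k$ and Lemma 10 holds.

   Binary search along the route finds consecutive graphs $H\subseteq H'$, where $H$ has size below $k$ and $H'$ has size at least $k$. If $\lambda$ is the price of $\mathcal H^+$, then
   $$\lambda k-c(H')\ge p(H)-c(H')\ge\lambda k-L'-O(\varepsilon L).$$
   So $H'$ costs at most $L'+O(\varepsilon L)$.

The algorithm tries all guesses, all three cases and all consecutive pairs. It keeps the cheapest connected graph with at least $k$ original vertices, takes a spanning tree in $G$, and deletes leaves other than $r$ until $k$ vertices remain.

With constant probability the cost is at most $(\alpha+O(\varepsilon))L$. For small $\varepsilon$ this is at most $1.345$ times the original optimum. A constant number of repetitions, each cut off after polynomial time, raises the probability to $1/2$. ∎

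## References

[1] S. Arora and G. Karakostas. A $2+\varepsilon$ approximation algorithm for the k-MST problem. *Mathematical Programming*, 107:491–504, 2006.

[2] B. Awerbuch, Y. Azar, A. Blum, and S. Vempala. Improved approximation guarantees for minimum-weight k-trees and prize-collecting salesmen. In *Proc. 27th STOC*, pages 277–283, 1995.

[3] A. Blum, R. Ravi, and S. Vempala. A constant-factor approximation algorithm for the k-MST problem. In *Proc. 28th STOC*, pages 442–448, 1996.

[4] A. Borchers and D.-Z. Du. The k-Steiner ratio in graphs. *SIAM J. Computing*, 26:857–869, 1997.

[5] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 60(1), 2013.

[6] F. Chudak, T. Roughgarden, and D. Williamson. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 100:411–421, 2004.

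[7] N. Garg. A 3-approximation for the minimum tree spanning k vertices. In *Proc. 37th FOCS*, pages 302–309, 1996.

[8] N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *Proc. 37th STOC*, pages 396–402, 2005.

[9] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for k-MST. arXiv:2612.22839, 2026.

[10] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Computing*, 24:296–317, 1995.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[14] R. Ravi, R. Sundaram, M. V. Marathe, D. J. Rosenkrantz, and S. S. Ravi. Spanning trees short or small. *SIAM J. Discrete Mathematics*, 9:178–200, 1996.

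[15] G. Robins and A. Zelikovsky. Tighter bounds for graph Steiner tree approximation. *SIAM J. Discrete Mathematics*, 19:122–134, 2005.
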